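\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{\mathsf{P}_n}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\dgoto}{\xrightarrow{\mathrm{d}}}

\title{A Second-Moment Proof of the Effect-Wise Bahadur\\ Representation for Smoothing Spline ANOVA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
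Inference for individual main effects and interactions in smoothing spline ANOVA rests on a functional Bahadur representation due to Cho and Liu (2026). Its proof uses uniformly bounded eigenfunctions, tensor-product eigenvalue asymptotics, an entropy bound, and an exponential inequality for empirical processes. We give a short, self-contained proof that uses none of these. A bound on the diagonal of the reproducing kernel follows from the Sobolev inequality on an interval, and the representation then follows from the normal equation and the variance of a sample mean. The remainder is smaller than the original one by at least the factor $\lambda^{1/(2m)}$, where $\lambda$ is the tuning parameter and $m$ the Sobolev order, and the most restrictive condition on $\lambda$ is no longer needed. The effect-wise convergence rates, pointwise limit laws, and Wald-type test are recovered under the weaker conditions.

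\medskip
\noindent\textbf{Key Words:} Effect-wise inference, Equivalent kernel, Functional Bahadur representation, Smoothing spline ANOVA, Tensor-product Sobolev space
\end{abstract}

\section{Introduction}

Smoothing spline ANOVA \citep{gu2013} writes a multivariate regression function as a sum of an intercept, main effects, and interactions, and fits them jointly by penalized least squares. A confidence interval or a test for one effect requires the distribution of the corresponding component of the fit. A functional Bahadur representation supplies it by expressing the estimation error as an average of independent terms, a deterministic bias, and a remainder. The difficulty lies in showing that the remainder is small.

One line of work controls the remainder by empirical process theory. \citet{shang2013} did so for univariate splines, and \citet{liu2020} for multivariate models that include additive ones. \citet{cho2026} extended the method to interactions of any order. Their Theorem~1 is an effect-wise representation, from which their other four theorems are derived. Its proof treats noise and bias through two auxiliary minimization problems, and bounds an empirical process by combining an exponential inequality with a sup-norm entropy estimate. It takes the orders of eigenvalue sums from \citet{lin2000} and treats uniform boundedness of the eigenfunctions as known.

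A second line of work perturbs the normal equation. Linearization of penalized estimators is developed in \citet{cox1990}, \citet{lin2000}, and \citet[Chapter~9]{gu2013}. Comparing the empirical and population covariance operators is the method of \citet{smale2007} and \citet{caponnetto2007}; see also \citet{hsu2014}. For kernel ridge regression, \citet{yang2017} studied the equivalent-kernel approximation assuming bounded eigenfunctions, and \citet{singh2023} proved a Bahadur representation in the kernel norm assuming bounded errors. \citet{fischer2020} obtained convergence rates with an embedding hypothesis in place of bounded eigenfunctions. Recently, \citet{kalogridis2026} obtained rates for general losses, by symmetrization and contraction, in terms of the supremum of the diagonal of the equivalent kernel. He bounded this supremum for several spaces, including tensor-product Sobolev spaces.

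This paper proves Theorem~1 of \citet{cho2026} from the definitions, using only elementary Hilbert space theory and Markov's inequality. Let $\kappa_\lambda$ be the supremum of the kernel diagonal and $J$ the penalty. We show that, outside an event of probability at most $4\kappa_\lambda^2/n$, the remainder has second moment at most
\[
\frac{6\sigma^2\kappa_\lambda^2}{n^2}+\frac{4\kappa_\lambda\,\lambda J(f^*)}{n},
\]
and we bound $\kappa_\lambda$ directly.

Two observations keep the argument short. First, the variance formula for a sample mean, applied to one function at a time, controls the invertibility of the normal equation, the noise part of the remainder, and its bias part. No exponential inequality is needed, for processes or for operators. Second, the kernel of an interaction is a weighted sum of univariate kernels at other values of $\lambda$. The univariate Sobolev inequality therefore bounds it, with the correct power of the logarithm, without eigenvalue asymptotics or a uniform bound on the eigenfunctions.

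The devices have earlier sources. The perturbation step belongs to the second line of work above. The scaled Sobolev inequality is classical \citep{agmon1965}, the power sums in the proof of Lemma~\ref{lem:diag} are those of the embedding hypothesis of \citet{fischer2020}, and the choice of exponent there is the trick of \citet{rankin1938}. Both the scaled inequality and the power sums appear as ways of bounding $\kappa_\lambda$ in \citet[Section~2.1]{kalogridis2026}, and we claim no priority for the order of $\kappa_\lambda$. Our contribution is a complete elementary proof of the representation, with a smaller remainder under fewer conditions.

Section~\ref{sec:model} sets up the model and states the kernel bound. Section~\ref{sec:inference} states the representation and its consequences, and Section~\ref{sec:conclusion} concludes. All proofs are in the Supplement, which follows the references. The proof of the representation consists of Sections~\ref{sec:pf_lemmas} and~\ref{sec:pf_fbr}.

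\section{Model and Reproducing Kernel Hilbert Space Framework}\label{sec:model}

\subsection{Model Specification}

The setting is that of \citet{cho2026}. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
\[
Y=f^*(X)+\epsilon,
\]
$X$ is uniform on $[0,1]^d$, and $\epsilon$ is independent of $X$ with mean zero and variance $\sigma^2\in(0,\infty)$. The dimension $d$ and an integer $m\ge2$ are fixed. For $S\subseteq\{1,\dots,d\}$, write $x_S=\{x_{[j]}\}_{j\in S}$.

\subsection{Tensor Product Space and Estimator}

Let $\cH_\circ$ consist of the functions $f$ on $[0,1]$ such that $f,\dots,f^{(m-1)}$ are absolutely continuous, $f^{(m)}\in\mathcal{L}_2$, and $\int_0^1f=0$. It is a Hilbert space under
\[
J_\circ(f,g)=\sum_{l=1}^{m-1}\int_0^1f^{(l)}\int_0^1g^{(l)}+\int_0^1f^{(m)}g^{(m)}.
\]
For $S\ne\emptyset$, the effect space $(\cH_S,J_S)$ is the Hilbert tensor product of copies of $(\cH_\circ,J_\circ)$, one for each coordinate in $S$. The intercept space $\cH_\emptyset$ consists of the constants, with $J_\emptyset=0$. Fix a collection $\bS$ of subsets containing $\emptyset$ and at least one other set, and let $S_{\sup}$ be a member of largest size. The model space and penalty are
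\[
\cH=\bigoplus_{S\in\bS}\cH_S,\qquad J(f,g)=\sum_{S\in\bS}J_S(f_S,g_S),
\]
where $f_S$ is the component of $f$ in $\cH_S$. Put $V(f,g)=\E\{f(X)g(X)\}$, and abbreviate $V(f,f)$ and $J(f,f)$ to $V(f)$ and $J(f)$.

\begin{assumption}\label{asp:smooth}
$f^*\in\cH$, and $J(f^*)$ is bounded by a constant that does not depend on $n$.
\end{assumption}

The function $f^*$ may otherwise vary with $n$. For $\lambda>0$, the estimator is
\[
\hat f=\operatorname*{arg\,min}_{f\in\cH}\ \frac1{2n}\sum_{i=1}^n\{Y_i-f(X_i)\}^2+\frac\lambda2J(f).
\]

\subsection{Eigensystem and Kernel Bound}

Give $\cH$ the inner product $\langle f,g\rangle_\lambda=V(f,g)+\lambda J(f,g)$, with norm $\|\cdot\|_\lambda$ and reproducing kernel $\cR_\lambda$. Define the bias operator $\cW_\lambda$ by $\langle\cW_\lambda f,g\rangle_\lambda=\lambda J(f,g)$. The same definitions on $\cH_S$ give $\|\cdot\|_{S,\lambda}$, $\cR_{S,\lambda}$, and $\cW_{S,\lambda}$. In particular, $\cR_{\emptyset,\lambda}=1$ and $\cW_{\emptyset,\lambda}=0$. The first lemma collects the standard structure of these spaces.

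\begin{lemma}\label{lem:structure}
\begin{enumerate}
\item[(i)] Every $f\in\cH_\circ$ satisfies $\|f\|_{\sup}^2\le J_\circ(f)$. There are numbers $1\ge\mu_1\ge\mu_2\ge\dots>0$ and $\mathcal{L}_2$-orthonormal functions $\psi_k$ such that $\{\mu_k^{1/2}\psi_k\}_{k\in\mathbb{N}}$ is an orthonormal basis of $(\cH_\circ,J_\circ)$.
\item[(ii)] For $S\neq\emptyset$ and $v\in\mathbb{N}^S$, put $\mu_{S,v}=\prod_{j\in S}\mu_{v_j}$, $\psi_{S,v}(x_S)=\prod_{j\in S}\psi_{v_j}(x_{[j]})$, and $w_{S,v}=(1+\lambda/\mu_{S,v})^{-1}$. Then
\begin{equation}\label{eq:kernel}
\cR_{S,\lambda}(x_S,x'_S)=\sum_vw_{S,v}\,\psi_{S,v}(x_S)\psi_{S,v}(x'_S).
\end{equation}
\item[(iii)] Distinct effect spaces are orthogonal under both $V$ and $J$. For $f\in\cH$,
\[
\|f\|_\lambda^2=\sum_{S\in\bS}\|f_S\|_{S,\lambda}^2,\qquad
\cR_\lambda=\sum_{S\in\bS}\cR_{S,\lambda},\qquad
\cW_\lambda f=\sum_{S\in\bS}\cW_{S,\lambda}f_S,
\]
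and $\|\cW_\lambda f\|_\lambda^2\le\lambda J(f)$.
\end{enumerate}
\end{lemma}

Up to ordering, $\{\mu_{S,v},\psi_{S,v}\}$ is the eigensystem used by \citet{cho2026}, and part (iii) contains their orthogonal decomposition. For $S\ne\emptyset$ and $\lambda<1$, define
\[
\cN_{S,\lambda}=\lambda^{-1/(2m)}(-\log\lambda)^{|S|-1},\qquad \cN_\lambda=\cN_{S_{\sup},\lambda}.
\]
For all $\lambda>0$, let $\kappa_\lambda=\sup_x\cR_\lambda(x,x)$.

\begin{lemma}\label{lem:diag}
There is a constant $C$, depending only on $m$ and $d$, such that for $0<\lambda\le e^{-2}$ and $S\in\bS\setminus\{\emptyset\}$,
\[
\sup_{x_S}\cR_{S,\lambda}(x_S,x_S)\le C\cN_{S,\lambda},\qquad\kappa_\lambda\le C\cN_\lambda.
\]
\end{lemma}

This is the only estimate on the tensor-product space that the representation requires. Both lemmas are proved in Section~\ref{sec:pf_lemmas}.

\section{Effect-Wise Inference}\label{sec:inference}

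All asymptotic results below use the tuning condition
\begin{equation}\label{eq:tuning}
\lambda=o(1),\qquad n^{-1}\cN_\lambda^2=n^{-1}\lambda^{-1/m}(-\log\lambda)^{2|S_{\sup}|-2}=o(1).
\end{equation}
Theorems~\ref{thm:fbr}--\ref{thm:power} contain the theorems with the same numbers in \citet{cho2026}.

\subsection{Bahadur Representation and Convergence Rates}

For $S\in\bS$, define the remainder
\[
r_S=\hat f_S-f_S^*-\frac1n\sum_{i=1}^n\epsilon_i\cR_{S,\lambda}(X_{iS},\cdot)+\cW_{S,\lambda}f_S^*.
\]

\begin{theorem}\label{thm:fbr} (Effect-Wise Functional Bahadur Representation)\\
Let $f^*\in\cH$. For every $n$ and $\lambda>0$ there is an event $\cE$, determined by $X_1,\dots,X_n$, such that
\begin{equation}\label{eq:finite}
\PP(\cE^c)\le\frac{4\kappa_\lambda^2}n,\qquad
\E\Big(\mathbf{1}_{\cE}\sum_{S\in\bS}\|r_S\|_{S,\lambda}^2\Big)\le\frac{6\sigma^2\kappa_\lambda^2}{n^2}+\frac{4\kappa_\lambda\,\lambda J(f^*)}n.
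\end{equation}
Under Assumption~\ref{asp:smooth} and \eqref{eq:tuning}, for each $S\in\bS$,
\[
\|r_S\|_{S,\lambda}=\OP(\tilde\alpha_n),\qquad
\tilde\alpha_n=\Big(\frac{\cN_\lambda}n\Big)^{1/2}\Big\{\Big(\frac{\cN_\lambda}n\Big)^{1/2}+\lambda^{1/2}J^{1/2}(f^*)\Big\}=o(n^{-1/2}).
\]
\end{theorem}

Section~\ref{sec:pf_fbr} gives the proof. The next remark checks that the original statement follows in full.

\begin{remark}\label{rmk:compare}
Put $p=(\lambda\cN_\lambda)^{-1/2}=\lambda^{1/(4m)-1/2}(-\log\lambda)^{(1-|S_{\sup}|)/2}$, which tends to infinity. After collecting powers, the rate in Theorem~1 of \citet{cho2026} is
\begin{align*}
\alpha_n&=\beta_n\big\{(\cN_\lambda/n)^{1/2}+\lambda^{1/2}J^{1/2}(f^*)\big\},\\
\beta_n&=n^{-1/2}\cN_\lambda\,p^{1/(2m-\tau-1)}(\log p)^{1/2}(\log n)^{1/2},
\end{align*}
with $\tau=0$ if $|S_{\sup}|=1$ and $0<\tau<2m-2$ otherwise. They conclude that $\|r_S\|_{S,\lambda}=\OP(\alpha_n)$ from Assumption~\ref{asp:smooth}, condition \eqref{eq:tuning}, and the further condition $\sqrt n\alpha_n=o(1)$. For every such $\tau$ and all large $n$,
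\[
\alpha_n/\tilde\alpha_n\ge\cN_\lambda^{1/2}p^{1/(2m-1)}\ge\lambda^{-1/(2m)}.
\]
Theorem~\ref{thm:fbr} thus gives $\|r_S\|_{S,\lambda}=\OP(\lambda^{1/(2m)}\alpha_n)$ without the further condition. For $\lambda\asymp n^{-c}$, that condition forces $c<m/2$, whereas \eqref{eq:tuning} holds for all $0<c<m$.
\end{remark}

Since the remainder is below the parametric scale, the rate for each effect is set by its own noise and bias terms. The bias is smaller under the supersmoothness condition
\begin{equation}\label{eq:super}
\sum_v\mu_{S,v}^{-2}V^2(f_S^*,\psi_{S,v})\le C_S^*\quad\text{for a constant }C_S^*<\infty.
\end{equation}

\begin{theorem}\label{thm:rate} (Effect-Wise Convergence Rates)\\
Under Assumption~\ref{asp:smooth} and \eqref{eq:tuning}, $|\hat f_\emptyset-f^*_\emptyset|=\OP(n^{-1/2})$, and for $S\in\bS\setminus\{\emptyset\}$,
\[
\|\hat f_S-f_S^*\|_{S,\lambda}=\OP\big((\cN_{S,\lambda}/n)^{1/2}+\lambda^{1/2}J_S^{1/2}(f_S^*)\big).
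\]
If \eqref{eq:super} holds, the second term may be replaced by $\lambda$.
\end{theorem}

\subsection{Local Inference: Pointwise Limit Laws}

Write $\cV_{S,\lambda}(x_S)=\sum_vw_{S,v}^2\psi_{S,v}^2(x_S)$.

\begin{theorem}\label{thm:local} (Effect-Wise Pointwise Normality)\\
Let Assumption~\ref{asp:smooth} and \eqref{eq:tuning} hold, and let $\E\epsilon^4<\infty$. Then $\sqrt n(\hat f_\emptyset-f_\emptyset^*)/\sigma\dgoto\mathrm{N}(0,1)$. If also $\sqrt n\lambda=o(1)$, the effect $S\in\bS\setminus\{\emptyset\}$ satisfies \eqref{eq:super}, and $x_S$ is a point with $\cV_{S,\lambda}(x_S)\asymp\cN_{S,\lambda}$, then
\[
\frac{\sqrt n\,\{\hat f_S(x_S)-f_S^*(x_S)\}}{\sigma\,\cV_{S,\lambda}^{1/2}(x_S)}\dgoto\mathrm{N}(0,1).
\]
\end{theorem}

With $z_q$ the standard normal $q$-quantile, the interval $\hat f_S(x_S)\pm z_{1-\alpha/2}\,\sigma\{\cV_{S,\lambda}(x_S)/n\}^{1/2}$ therefore has asymptotic coverage $1-\alpha$.

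\subsection{Global Inference: Wald-Type Test}

For $S\in\bS\setminus\{\emptyset\}$, \citet{cho2026} reject the hypothesis $f_S^*=0$ at level $\alpha$ when $|\cT_{S,\lambda}|\ge z_{1-\alpha/2}$, where
\[
\cT_{S,\lambda}=\frac{\|\hat f_S\|_{S,\lambda}^2-n^{-1}\sigma^2\sum_vw_{S,v}}{\omega_n},\qquad
\omega_n=\frac1{n^2}\Big\{2\sigma^4n(n-1)\sum_vw_{S,v}^2\Big\}^{1/2}.
\]

\begin{theorem}\label{thm:null} (Effect-Wise Test: Null Distribution)\\
Let Assumption~\ref{asp:smooth} and \eqref{eq:tuning} hold, and let $\E\epsilon^4<\infty$. If $f_S^*=0$, then $\cT_{S,\lambda}\dgoto\mathrm{N}(0,1)$.
\end{theorem}

\begin{theorem}\label{thm:power} (Effect-Wise Test: Power)\\
Let Assumption~\ref{asp:smooth} and \eqref{eq:tuning} hold, and let $\E\epsilon^4<\infty$. For $f_S^*$ possibly depending on $n$, put
\[
\mathcal{D}_{S,\lambda}=n^{-1/2}\cN_{S,\lambda}^{1/4}+\lambda^{1/2}J_S^{1/2}(f_S^*).
\]
For each $\delta\in(0,1)$ there are constants $C_\delta$ and $n_\delta$ such that $\PP(|\cT_{S,\lambda}|\ge z_{1-\alpha/2})\ge1-\delta$ whenever $n\ge n_\delta$ and $\|f_S^*\|_{S,\lambda}\ge C_\delta\mathcal{D}_{S,\lambda}$.
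\end{theorem}

Theorems~\ref{thm:rate}--\ref{thm:power} are deduced from Theorem~\ref{thm:fbr} along the lines of \citet{shang2013}, \citet{liu2020}, and \citet{cho2026}. We include the deductions to verify that they too need neither bounded eigenfunctions nor the condition $\sqrt n\alpha_n=o(1)$.

\section{Conclusion}\label{sec:conclusion}

The effect-wise Bahadur representation follows from a univariate Sobolev inequality and a variance calculation. This route also gives a finite-sample bound and doubles the range of admissible exponents for $\lambda$.

The argument uses the squared loss, which makes the normal equation linear, and the product design, which makes the effects orthogonal. Other losses, dependent covariates, and data-driven choices of $\lambda$ would require further work.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
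\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\Large Supplement to ``A Second-Moment Proof of the Effect-Wise\\[0.5ex] Bahadur Representation for Smoothing Spline ANOVA''}
\end{center}

\section{Notations}

We write $\Pn g=n^{-1}\sum_ig(X_i)$, and $\|\cdot\|_2$ for the norm of $\mathcal{L}_2[0,1]$. Constants implied by $\lesssim$ and $\asymp$ do not depend on $n$ or $\lambda$. If a Hilbert space of functions has reproducing kernel $R$ and orthonormal basis $\{\phi_k\}$, then Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:rk}
R(x,x')=\sum_k\phi_k(x)\phi_k(x'),\qquad R(x,x)=\|R(x,\cdot)\|^2=\sup_{\|f\|\le1}f^2(x).
\end{equation}
The noise term, bias term, and remainder for the whole function are
\[
\eta=\frac1n\sum_{i=1}^n\epsilon_i\cR_\lambda(X_i,\cdot),\qquad b=\cW_\lambda f^*,\qquad r=\hat f-f^*-\eta+b.
\]

\section{Proofs of Lemmas}\label{sec:pf_lemmas}

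\begin{proof}[Proof of Lemma~\ref{lem:structure}]
(i) If $g$ is absolutely continuous, then $g-\int g$ has a zero. Hence $\|g-\int g\|_{\sup}\le\|g'\|_2$ and $\|g\|_2^2\le(\int g)^2+\|g'\|_2^2$. Applying the first inequality to $f\in\cH_\circ$ and the second to $f',\dots,f^{(m-1)}$ gives
\[
\|f\|_{\sup}^2\le\|f'\|_2^2\le J_\circ(f).
\]
The inclusion $\iota:\cH_\circ\to\mathcal{L}_2$ is thus injective, of norm at most one, and compact by the Arzel\`a--Ascoli theorem. The spectral theorem for $\iota^*\iota$ yields the $\mu_k$ and $\psi_k$.

(ii) The products $\mu_{S,v}^{1/2}\psi_{S,v}$ form an orthonormal basis of the tensor product $(\cH_S,J_S)$. By (i) and \eqref{eq:rk}, $\sum_v\mu_{S,v}\psi_{S,v}^2\le1$, so expansions in this basis converge uniformly. The $\psi_{S,v}$ are $V$-orthonormal by Fubini's theorem. Therefore $\{w_{S,v}^{1/2}\psi_{S,v}\}$ is an orthonormal basis for $V+\lambda J_S$, and \eqref{eq:rk} gives \eqref{eq:kernel}.

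(iii) A function in $\cH_S$ integrates to zero in each coordinate of $S$, as the basis functions do, and is constant in the other coordinates. If $S\neq S'$, integrating first over a coordinate in exactly one of the two sets shows that $V(f_S,g_{S'})=0$. Orthogonality under $J$ holds by definition, and the three decompositions follow. Finally,
\[
\|\cW_\lambda f\|_\lambda^2=\lambda J(f,\cW_\lambda f)\le\{\lambda J(f)\}^{1/2}\|\cW_\lambda f\|_\lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diag}]
Put $a=1/(2m)$. We first treat one coordinate. A function $g$ of Sobolev order $m$ on $[0,1]$ differs from its Taylor polynomial of degree $m-1$ at $0$ by at most $\|g^{(m)}\|_2$, uniformly. On polynomials of degree less than $m$, the norms $\|\cdot\|_{\sup}$ and $\|\cdot\|_2$ are equivalent. Hence $\|g\|_{\sup}^2\le A(\|g\|_2^2+\|g^{(m)}\|_2^2)$ for some $A=A(m)\ge1$.

Let $f\in\cH_\circ$ and $y\in[0,1]$. For $0<t\le1$, rescale this inequality to a subinterval of $[0,1]$ that contains $y$ and has length $h=t^a$:
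\[
f^2(y)\le A\big(h^{-1}\|f\|_2^2+h^{2m-1}\|f^{(m)}\|_2^2\big)\le At^{-a}\{\|f\|_2^2+tJ_\circ(f)\}.
\]
For $t\ge1$, Lemma~\ref{lem:structure}(i) gives $f^2(y)\le t^{-1}\{\|f\|_2^2+tJ_\circ(f)\}$. By \eqref{eq:rk} and the univariate case of \eqref{eq:kernel}, these two bounds imply
\begin{equation}\label{eq:oned}
\sum_k\frac{\psi_k^2(y)}{1+t/\mu_k}\le At^{-\theta}\qquad\text{for all }t>0\text{ and }a\le\theta\le1.
\end{equation}
In particular, $\sum_{k:\mu_k\ge t}\psi_k^2(y)\le2At^{-a}$. Since $\mu_k\le1$, it follows that for $a<\theta\le1$,
\begin{equation}\label{eq:power}
\sum_k\mu_k^\theta\psi_k^2(y)=\int_0^1\theta t^{\theta-1}\sum_{k:\mu_k\ge t}\psi_k^2(y)\,dt\le\frac{2A}{\theta-a}.
\end{equation}

Now label the coordinates of $S$ as $1,\dots,s$. In \eqref{eq:kernel}, sum first over $v_s$, using \eqref{eq:oned} with $t=\lambda/(\mu_{v_1}\cdots\mu_{v_{s-1}})$. The remaining sum factorizes, and \eqref{eq:power} gives
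\[
\cR_{S,\lambda}(x_S,x_S)\le A\lambda^{-\theta}\prod_{j=1}^{s-1}\sum_k\mu_k^\theta\psi_k^2(x_{[j]})\le A\lambda^{-\theta}\Big(\frac{2A}{\theta-a}\Big)^{s-1}.
\]
Choose $\theta=a+1/(-\log\lambda)$, which is at most $1$ because $\lambda\le e^{-2}$. The right side becomes $eA(2A)^{s-1}\cN_{S,\lambda}$. Summing over $S$ and adding $\cR_{\emptyset,\lambda}=1$ bounds $\kappa_\lambda$.
\end{proof}

\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:fbr}}\label{sec:pf_fbr}

\subsubsection*{Part 1}

For $g\in\cH$, define
\[
\Delta g=\frac1n\sum_{i=1}^ng(X_i)\cR_\lambda(X_i,\cdot)-\E\{g(X)\cR_\lambda(X,\cdot)\}.
\]
Then $\langle\Delta g,h\rangle_\lambda=\Pn(gh)-V(g,h)$, so $\Delta$ is self-adjoint. For nonrandom $g$, the element $\Delta g$ is a centered mean of independent, identically distributed terms. Hence
\begin{equation}\label{eq:var}
\E\|\Delta g\|_\lambda^2\le\frac1n\E\{g^2(X)\cR_\lambda(X,X)\}\le\frac{\kappa_\lambda}nV(g).
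\end{equation}
Fix an orthonormal basis $\{\phi_k\}$ of $(\cH,\langle\cdot,\cdot\rangle_\lambda)$ and put $\xi^2=\sum_k\|\Delta\phi_k\|_\lambda^2$. Thus $\xi$ is the Hilbert--Schmidt norm of $\Delta$, and $\|\Delta g\|_\lambda\le\xi\|g\|_\lambda$ for all $g$. Since $\sum_kV(\phi_k)=\E\cR_\lambda(X,X)\le\kappa_\lambda$, summing \eqref{eq:var} over the basis gives $\E\xi^2\le\kappa_\lambda^2/n$. By Markov's inequality, the event $\cE=\{\xi\le1/2\}$ satisfies $\PP(\cE^c)\le4\kappa_\lambda^2/n$.

\subsubsection*{Part 2}

Let $u=\hat f-f^*$. The normal equation for $\hat f$ is
\[
\Pn(ug)+\lambda J(u,g)=\frac1n\sum_{i=1}^n\epsilon_ig(X_i)-\lambda J(f^*,g)\qquad\text{for all }g\in\cH,
\]
that is, $u+\Delta u=\eta-b$. Substituting $u=r+\eta-b$ gives $r+\Delta r=\Delta b-\Delta\eta$, so
\begin{equation}\label{eq:absorb}
\|r\|_\lambda\le2\|\Delta b-\Delta\eta\|_\lambda\qquad\text{on }\cE.
\end{equation}

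Condition on $\boldsymbol X=(X_1,\dots,X_n)$, which fixes $\Delta$ and $\cE$. For every $g\in\cH$, the variable $\langle\eta,g\rangle_\lambda=n^{-1}\sum_i\epsilon_ig(X_i)$ has conditional mean zero. On $\cE$, its conditional variance is
\[
\frac{\sigma^2}n\Pn g^2=\frac{\sigma^2}n\{V(g)+\langle\Delta g,g\rangle_\lambda\}\le\frac{3\sigma^2}{2n}\|g\|_\lambda^2.
\]
The coordinates of $\Delta\eta$ in the basis $\{\phi_k\}$ are $\langle\eta,\Delta\phi_k\rangle_\lambda$. Therefore, on $\cE$,
\[
\E\big(\|\Delta b-\Delta\eta\|_\lambda^2\mid\boldsymbol X\big)\le\|\Delta b\|_\lambda^2+\frac{3\sigma^2}{2n}\xi^2.
\]
Combine this with \eqref{eq:absorb}, Part 1, and $V(b)\le\|b\|_\lambda^2\le\lambda J(f^*)$ to obtain
\[
\E\big(\mathbf{1}_{\cE}\|r\|_\lambda^2\big)\le\frac{4\kappa_\lambda\,\lambda J(f^*)}n+\frac{6\sigma^2\kappa_\lambda^2}{n^2}.
\]
By Lemma~\ref{lem:structure}(iii), $\|r\|_\lambda^2=\sum_S\|r_S\|_{S,\lambda}^2$, which proves \eqref{eq:finite}.

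Under \eqref{eq:tuning}, Lemma~\ref{lem:diag} gives $\PP(\cE^c)\to0$, and Markov's inequality gives $\|r_S\|_{S,\lambda}=\OP(\tilde\alpha_n)$. Finally,
\[
\sqrt n\,\tilde\alpha_n=n^{-1/2}\cN_\lambda+\{\lambda\cN_\lambda J(f^*)\}^{1/2}\to0
\]
by \eqref{eq:tuning} and Assumption~\ref{asp:smooth}, since $\lambda\cN_\lambda\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:rate}}

In the remaining proofs $S$ is fixed. We drop the subscripts $S$ and $\lambda$ from norms, inner products, $\cR_{S,\lambda}$, and $\cN_{S,\lambda}$. Theorem~\ref{thm:fbr} states that
\begin{equation}\label{eq:decomp}
\hat f_S=f_S^*-b_S+\eta_S+r_S,\qquad\|r_S\|=\oP(n^{-1/2}),
\end{equation}
where $b_S=\cW_{S,\lambda}f^*_S$ and $\eta_S=n^{-1}\sum_i\epsilon_i\cR(X_{iS},\cdot)$. For the intercept this reads $\hat f_\emptyset-f^*_\emptyset=n^{-1}\sum_i\epsilon_i+\oP(n^{-1/2})$, which gives the intercept claims of both Theorems~\ref{thm:rate} and~\ref{thm:local}.

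From now on let $S\neq\emptyset$. Lemmas~\ref{lem:structure} and~\ref{lem:diag} give
\begin{equation}\label{eq:sizes}
\E\|\eta_S\|^2=\frac{\sigma^2}n\E\cR(X_S,X_S)=\frac{\sigma^2}n\sum_vw_{S,v}\lesssim\frac{\cN}n,\qquad\|b_S\|^2\le\lambda J_S(f_S^*),
\end{equation}
and the first rate follows. Under \eqref{eq:super}, the Cauchy--Schwarz inequality shows that for all $g\in\cH_S$,
\begin{equation}\label{eq:bias}
|\langle b_S,g\rangle|=\lambda\Big|\sum_v\mu_{S,v}^{-1}V(f_S^*,\psi_{S,v})V(g,\psi_{S,v})\Big|\le\lambda\{C_S^*V(g)\}^{1/2}.
\end{equation}
Taking $g=b_S$ gives $\|b_S\|\le\lambda(C_S^*)^{1/2}$.\qed

\subsection{Proof of Theorem~\ref{thm:local}}

Let $g=\cR(x_S,\cdot)$ and $\cV=\cV_{S,\lambda}(x_S)$. By \eqref{eq:kernel}, $V(g)=\cV\asymp\cN$. By Lemma~\ref{lem:diag} and the Cauchy--Schwarz inequality, $\|g\|^2\lesssim\cN$ and $\|g\|_{\sup}\lesssim\cN$. Hence \eqref{eq:decomp}, \eqref{eq:bias}, and $\sqrt n\lambda=o(1)$ give
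\[
|r_S(x_S)|+|b_S(x_S)|\le\|r_S\|\,\|g\|+\lambda(C_S^*\cV)^{1/2}=\oP\big((\cV/n)^{1/2}\big).
\]
The term $\eta_S(x_S)=n^{-1}\sum_i\epsilon_ig(X_{iS})$ has mean zero and variance $\sigma^2\cV/n$. Its Lyapunov ratio is
\[
\frac{\E\epsilon^4\,\E g^4(X_S)}{n\sigma^4\cV^2}\lesssim\frac{\cN^2\cV}{n\cV^2}\asymp\frac{\cN}n\to0.
\]
Lyapunov's central limit theorem and Slutsky's theorem finish the proof.\qed

\subsection{Proof of Theorem~\ref{thm:null}}

\subsubsection*{Part 1}

We show that $\nu=\sum_vw_{S,v}^2\asymp\cN$, so that $\omega_n\asymp\cN^{1/2}/n$. The upper bound follows from \eqref{eq:sizes} and $w_{S,v}\le1$.

On the span of $\cos(2\pi ly)$, $1\le l\le k$, we have $J_\circ(f)=\|f^{(m)}\|_2^2\le(2\pi k)^{2m}\|f\|_2^2$. The max--min principle gives $\mu_k\ge(2\pi k)^{-2m}$. With $s=|S|$ and $M=(2\pi)^{-s}\lambda^{-1/(2m)}$, it follows that $w_{S,v}\ge1/2$ whenever $v_1\cdots v_s\le M$. For $M\ge1$, each choice of $v_1,\dots,v_{s-1}\le M^{1/s}$ leaves at least $M/(2v_1\cdots v_{s-1})$ such values of $v_s$. Thus, as $\lambda\to0$,
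\[
\nu\ge\frac M8\Big(\sum_{k\le M^{1/s}}\frac1k\Big)^{s-1}\ge\frac M8\Big(\frac{\log M}s\Big)^{s-1}\asymp\cN.
\]

\subsubsection*{Part 2}

We use Theorem~1 of \citet{hall1984}, which states the following. Let $Z_i$ be independent and identically distributed, and let $H_n$ be symmetric and square integrable with $\E\{H_n(Z_1,Z_2)\mid Z_1\}=0$. Put $G_n(z,z')=\E\{H_n(Z_1,z)H_n(Z_1,z')\}$. If
\[
\frac{\E G_n^2+n^{-1}\E H_n^4}{(\E H_n^2)^2}\to0,
\]
with all kernels evaluated at $(Z_1,Z_2)$, then $U_n=\sum_{i<j}H_n(Z_i,Z_j)$ satisfies $U_n/(n^2\E H_n^2/2)^{1/2}\dgoto\mathrm{N}(0,1)$.

Take $Z_i=(X_i,\epsilon_i)$ and $H_n(Z_1,Z_2)=\epsilon_1\epsilon_2\cR(X_{1S},X_{2S})$. By \eqref{eq:kernel} and $|\cR|\lesssim\cN$,
\[
\E H_n^2=\sigma^4\nu,\qquad\E G_n^2=\sigma^8\sum_vw_{S,v}^4\le\sigma^8\nu,\qquad\E H_n^4\lesssim\cN^2\nu.
\]
Hall's ratio is of order at most $1/\cN+\cN/n\to0$, so $2U_n/(n^2\omega_n)\dgoto\mathrm{N}(0,1)$. Now
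\[
\|\eta_S\|^2=\frac{2U_n}{n^2}+\frac1{n^2}\sum_{i=1}^n\epsilon_i^2\cR(X_{iS},X_{iS}).
\]
The last term has mean $n^{-1}\sigma^2\sum_vw_{S,v}$ and variance $\mathcal{O}(\cN^2/n^3)=o(\omega_n^2)$. By \eqref{eq:decomp} and \eqref{eq:sizes}, $\|\eta_S+r_S\|^2-\|\eta_S\|^2=\oP(\cN^{1/2}/n)=\oP(\omega_n)$. Consequently, whether or not $f^*_S$ vanishes,
\begin{equation}\label{eq:T0}
\cT^0=\frac{\|\eta_S+r_S\|^2-n^{-1}\sigma^2\sum_vw_{S,v}}{\omega_n}\dgoto\mathrm{N}(0,1).
\end{equation}
If $f_S^*=0$, then $b_S=0$ and $\cT_{S,\lambda}=\cT^0$.\qed

\subsection{Proof of Theorem~\ref{thm:power}}

Let $g=f_S^*-b_S$, which is nonrandom. Put $Q=\langle g,\eta_S+r_S\rangle/\|g\|$, with $Q=0$ if $g=0$. Since $\langle g,\eta_S\rangle$ has mean zero and variance $\sigma^2V(g)/n\le\sigma^2\|g\|^2/n$, \eqref{eq:decomp} gives $Q=\OP(n^{-1/2})$. Hence $Q^2/\omega_n=\oP(1)$. Expanding the square in $\cT_{S,\lambda}$,
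\[
\cT_{S,\lambda}=\cT^0+\frac{\|g\|^2+2\|g\|Q}{\omega_n}\ge\Big(\cT^0-\frac{2Q^2}{\omega_n}\Big)+\frac{\|g\|^2}{2\omega_n}.
\]
By \eqref{eq:T0}, the term in parentheses converges in distribution to $\mathrm{N}(0,1)$. It therefore exceeds $-z_{1-\delta/2}$ with probability at least $1-\delta$ for all large $n$.

If $\|f_S^*\|\ge C_\delta\mathcal{D}_{S,\lambda}$ with $C_\delta\ge1$, then \eqref{eq:sizes} gives $\|g\|\ge C_\delta n^{-1/2}\cN^{1/4}$. Since $\omega_n\asymp\cN^{1/2}/n$, the last term is then at least $cC_\delta^2$ for all large $n$, where $c>0$ does not depend on $C_\delta$. It remains to choose $C_\delta\ge1$ with $cC_\delta^2\ge z_{1-\alpha/2}+z_{1-\delta/2}$.\qed

\end{document}
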